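\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dom}{\mathbf{D}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\re}{\operatorname{Re}}

\title{A short proof of the time domain characterization of the compliance of mechanical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low order models of mechanical systems are often built from the mass, velocity, and compliance terms of the transfer function at zero. Zwart, Veldman, and Sharifi characterized these terms for boundary control systems whose step response is a quadratic polynomial plus a decaying part. A short proof of their theorem is given in this paper. After two integrations in time, all time domain conditions are read off from one identity, and the frequency domain statement takes one Laplace transform. If the operator acting on the velocity in the boundary condition is unbounded, two conditions that are tacit in the original proof are used: a growth bound, and commutation with the Laplace integral. The growth bound is shown to be necessary, and an example shows that it cannot be omitted.
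\end{abstract}

\noindent
{\bf Keywords}: Compliance, Boundary control systems, Step response, Transfer functions

\noindent
{\bf AMS subject classification.} 93B11, 93C05, 93C20, 93C80.

\section{Introduction}
\label{sec:1}

Feedforward control of a flexible structure uses the constant term in the low frequency expansion of its transfer function, the compliance, in addition to the rigid body terms, see Kontaras et al.\ \cite{KHZ}. For a partial differential equation the transfer function is seldom known in closed form. Zwart, Veldman, and Sharifi \cite{ZVS} therefore described these terms by equations for the polynomial part of the step response. Their main result, \cite[Theorem 4]{ZVS}, concerns boundary control, and \cite[Theorem 1]{ZVS} is its counterpart for internal control. For finite-dimensional systems, related descriptions of the Taylor and Laurent coefficients of a transfer function are known from moment matching, see \cite{Astolfi, PA}.

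The proof in \cite{ZVS} splits the step response into four pieces and compares powers of $t$ in the differential equation. Most of the work then goes into transforming the pieces separately, keeping track of their values at $t=0^+$, and reassembling them into the equation for the transfer function.

In this paper that computation is avoided by working throughout with the twice integrated equation. This form is standard for second order Cauchy problems, see \cite[Section 3.14]{ABHN}, and it is mentioned in \cite{ZVS} to give weak solutions a meaning. Inserting a quadratic polynomial in it produces a polynomial of degree four. The three highest coefficients give the equations for the mass, velocity, and compliance terms, and the two lowest give the initial conditions for the decaying part. No derivative of the decaying part has to be estimated. The equation for the transfer function is simply the Laplace transform of the integrated equation, taken before any splitting.

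The statement in \cite{ZVS} leaves open how the possibly unbounded operator $\cB_1$, which acts on the velocity in the boundary condition, behaves under limits. The proof given there neglects its action on the decaying part when powers of $t$ are compared, and takes it out of Laplace integrals. These two steps are recorded below as (H1) and (H2). Both are automatic when the decay takes place in a Banach space on which $\cB_1$ is bounded. Condition (H1) follows from the equations that are to be derived, so it excludes no case in which they hold, and without it they can fail. As in \cite{ZVS}, the transfer function $G$ is assumed to exist, and the bound $O(s)$ for the remainder of its expansion rests on the assumption that $s^2G(s)$ is regular at zero.

The paper has the following structure. Section \ref{sec:2} contains the argument. It is applied to internal control, under domain conditions on the operators, in Section \ref{sec:3}, and to boundary control in Section \ref{sec:4}. The main theorem, Theorem \ref{thm:bc}, depends on Section \ref{sec:2} only. The role of (H1) is examined at the end of Section \ref{sec:4} and in the two examples of Section \ref{sec:5}.

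\section{Compliance and the twice integrated equation}
\label{sec:2}

Let $X$ and $U$ be complex Hilbert spaces, with inner products that are linear in the second argument. The step responses of interest have the form
\begin{equation}
\label{eq:omega}
  \omega(t) = \omega_2\frac{t^2}{2} + \omega_1 t + \omega_0 + \omega_{st}(t),
\end{equation}
where $\omega_{st}:[0,\infty)\to X$ is continuous and $\|\omega_{st}(t)\|\to 0$ as $t\to\infty$. The Laplace transforms $\Omega$ and $\Omega_{st}$ of $\omega$ and $\omega_{st}$ are holomorphic for $\re s>0$. The frequency domain counterpart of \eqref{eq:omega}, for a step of height $u_0\in U$, is
\begin{equation}
\label{eq:G}
  G(s) = \frac{G_2}{s^2} + \frac{G_1}{s} + G_0 + G_{st}(s), \qquad G_ku_0=\omega_k, \quad k=0,1,2.
\end{equation}
The passage from \eqref{eq:omega} to \eqref{eq:G} is the classical final value argument, cf.\ \cite[Section 4.1]{ABHN}.

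\begin{lemma}
\label{la:freq}
Let $G(s):U\to X$ be linear for $s$ in some right half-plane. Assume that for every $u_0\in U$ there is an $\omega$ of the form \eqref{eq:omega} with $G(s)u_0=s\Omega(s)$ for large $\re s$. Then this formula continues $G$ to $\re s>0$, and \eqref{eq:G} holds with linear maps $G_k$. The remainder $G_{st}(s)u_0$ has no poles in $\re s\geq0$ and tends to zero as $s\downarrow0$. If $s^2G(s)$ is regular at zero, then $G_{st}(s)=O(s)$.
\end{lemma}
{\bf Proof} The continuation is linear in $u_0$ by the identity theorem, and it equals $\omega_2/s^2+\omega_1/s+\omega_0+s\Omega_{st}(s)$. For $\eta\in\mathbb{R}$, dominated convergence gives
\[
  \sigma\|\Omega_{st}(\sigma+i\eta)\| \leq \int_0^\infty e^{-\tau}\|\omega_{st}(\tau/\sigma)\|\,d\tau \to 0 \quad\text{as }\sigma\downarrow0 .
\]
So $G_{st}(s)u_0:=s\Omega_{st}(s)$ has no pole at $i\eta$ and tends to zero as $s\downarrow0$. Hence $\omega_2$, $\omega_1$, $\omega_0$ are the limits of $s^2G(s)u_0$, $sG(s)u_0-\omega_2/s$, and $G(s)u_0-\omega_2/s^2-\omega_1/s$, and thus linear in $u_0$. If $s^2G(s)$ is regular at zero, then $G_{st}$ is meromorphic there, and by the above it is regular with $G_{st}(0)=0$.
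\hfill$\Box$
\medskip

Now let $M$, $R$, $K$ be linear maps from subspaces of $X$ to a Banach space $Z$, and let $a,b\in Z$. Write
\[
  (Jf)(t)=\int_0^t f(\tau)\,d\tau, \qquad \Lambda f = Mf+RJf+KJ^2f .
\]
A continuous function $f:[0,\infty)\to X$ is called a solution of
\begin{equation}
\label{eq:ivp}
  M\ddot f+R\dot f+Kf=a, \qquad f(0)=f_0, \quad M\dot f(0^+)=b,
\end{equation}
when $f(0)=f_0$ and the twice integrated equation
\begin{equation}
\label{eq:int}
  (\Lambda f)(t) = Mf_0+(b+Rf_0)t+a\frac{t^2}{2}, \qquad t\geq0,
\end{equation}
holds, with all its terms defined.

\begin{lemma}
\label{la:time}
Let $\omega$ be of the form \eqref{eq:omega}, with $\omega_0,\omega_1,\omega_2$ in the domains of $M$, $R$, and $K$, and put
\[
  e_2=K\omega_2, \qquad e_1=R\omega_2+K\omega_1, \qquad e_0=M\omega_2+R\omega_1+K\omega_0-a .
\]
Then the following are equivalent.
\begin{itemize}
\item[(a)] $\omega$ solves \eqref{eq:ivp} with $f_0=0$, and $(\Lambda\omega_{st})(t)=o(t^2)$ as $t\to\infty$.
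\item[(b)] $e_2=e_1=e_0=0$, and $\omega_{st}$ solves
\[
  M\ddot\omega_{st}+R\dot\omega_{st}+K\omega_{st}=0, \quad \omega_{st}(0)=-\omega_0, \quad M\dot\omega_{st}(0^+)=b-M\omega_1 .
\]
\end{itemize}
\end{lemma}
{\bf Proof} Clearly $\omega(0)=0$ if and only if $\omega_{st}(0)=-\omega_0$. Integrating the powers of $t$ in \eqref{eq:omega} gives
\begin{multline}
\label{eq:key}
  (\Lambda\omega)(t)-bt-a\frac{t^2}{2} = e_2\frac{t^4}{24}+e_1\frac{t^3}{6}+e_0\frac{t^2}{2} \\
  +\Big[(\Lambda\omega_{st})(t)+M\omega_0+(M\omega_1+R\omega_0-b)t\Big].
\end{multline}
By \eqref{eq:int}, the equation for $\omega$ says that the left-hand side vanishes, and the equation for $\omega_{st}$ says that the bracket vanishes. If (b) holds, then the right-hand side is zero and $\Lambda\omega_{st}=O(t)$, which gives (a). If (a) holds, then the bracket is $o(t^2)$, and hence so is the polynomial in front of it. This polynomial must therefore be zero, and then the bracket is zero too.
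\hfill$\Box$
\medskip

Finally, let $\omega$ of the form \eqref{eq:omega} solve \eqref{eq:ivp} with $f_0=0$, and suppose that $M$, $R$, $K$ can be taken out of the Laplace integrals of the three terms of $\Lambda\omega$. Since $J$ transforms into division by $s$, \eqref{eq:int} becomes $(M+R/s+K/s^2)\Omega(s)=b/s^2+a/s^3$, that is,
\begin{equation}
\label{eq:lap}
  (s^2M+sR+K)\,s\Omega(s)=a+sb, \qquad \re s>0 .
\end{equation}

\section{Systems with internal control}
\label{sec:3}

For the system $\ddot\omega+\cD_0\dot\omega+\cA_0\omega=B_0u+B_1\dot u$, with $B_0,B_1:U\to X$ bounded, the step response is determined by
\begin{equation}
\label{eq:ic}
  \ddot\omega+\cD_0\dot\omega+\cA_0\omega=B_0u_0, \qquad \omega(0)=0, \quad \dot\omega(0^+)=B_1u_0 .
\end{equation}
In \cite[Theorem 1]{ZVS} the operators $\cA_0$ and $\cD_0$ are applied to each term of \eqref{eq:omega} and are exchanged freely with integrals and limits in time. If this is granted, that theorem is Section \ref{sec:2} with $Z=X$ and $(M,R,K)=(I,\cD_0,\cA_0)$. The version below uses domain conditions instead. In it, $G(s)u_0$ denotes the solution $g\in X$ of
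\begin{equation}
\label{eq:ic-tf}
  s^2\ip{\phi}{g}+s\ip{\cD_0^*\phi}{g}+\ip{\cA_0^*\phi}{g}=\ip{\phi}{(B_0+sB_1)u_0}, \qquad \phi\in\dom(\cA_0^*),
\end{equation}
which is assumed to exist and to be unique for $s$ in some right half-plane. For bounded $\cD_0$ and closed $\cA_0$ this is the equation $(s^2+s\cD_0+\cA_0)g=(B_0+sB_1)u_0$.

\begin{theorem}
\label{thm:ic}
Let $\cA_0$ be closed and densely defined, with $\dom(\cA_0)\subseteq\dom(\cD_0)$ and $\dom(\cA_0^*)\subseteq\dom(\cD_0^*)$. A function $\omega$ of the form \eqref{eq:omega} is a classical solution of \eqref{eq:ic} if and only if $\omega_0,\omega_1,\omega_2\in\dom(\cA_0)$,
\begin{equation}
\label{eq:ic-chain}
  \cA_0\omega_2=0, \qquad \cD_0\omega_2+\cA_0\omega_1=0, \qquad \omega_2+\cD_0\omega_1+\cA_0\omega_0=B_0u_0,
\end{equation}
and $\omega_{st}$ is a classical solution of
\[
  \ddot\omega_{st}+\cD_0\dot\omega_{st}+\cA_0\omega_{st}=0, \qquad \omega_{st}(0)=-\omega_0, \quad \dot\omega_{st}(0^+)=B_1u_0-\omega_1 .
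\]
If there is such a solution for every $u_0\in U$, then \eqref{eq:G} holds, with $G_{st}$ as in Lemma \ref{la:freq}.
\end{theorem}
{\bf Proof} For $\phi\in\dom(\cA_0^*)$, a classical solution satisfies \eqref{eq:ivp} with $f_0=0$, $a=\ip{\phi}{B_0u_0}$, $b=\ip{\phi}{B_1u_0}$, and the bounded functionals $M=\ip{\phi}{\cdot}$, $R=\ip{\cD_0^*\phi}{\cdot}$, $K=\ip{\cA_0^*\phi}{\cdot}$. Since $\|J^k\omega_{st}(t)\|=o(t^k)$, Lemma \ref{la:time} gives $e_2=e_1=e_0=0$ for all $\phi$. Because $\cA_0^{**}=\cA_0$ and $\dom(\cA_0)\subseteq\dom(\cD_0)$, these equations show in turn that $\omega_2$, $\omega_1$, $\omega_0$ lie in $\dom(\cA_0)$ and satisfy \eqref{eq:ic-chain}. Now \eqref{eq:ic-chain} says that the polynomial part of $\omega$ solves the differential equation in \eqref{eq:ic}. Subtracting it gives the problem for $\omega_{st}$, and adding it gives the converse. Finally, \eqref{eq:lap} is \eqref{eq:ic-tf} with $g=s\Omega(s)$, so Lemma \ref{la:freq} applies.
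\hfill$\Box$
\medskip

The decay of $\omega_{st}$ alone does not give $G_{st}(s)=O(s)$. The regularity of $s^2G(s)$, which is assumed in \cite[Section 2]{ZVS}, can therefore not be dropped from Lemma \ref{la:freq}.

\begin{example}
On $X=\ell^2$ consider $\ddot x_n+2n^{-1}\dot x_n+n^{-2}x_n=n^{-3}u$, $n\geq1$. The unit step response $x_n(t)=n^{-1}(1-(1+t/n)e^{-t/n})$ converges in $\ell^2$ to $(n^{-1})_n$. The components of $G(s)$ are $n^{-1}(1+ns)^{-2}$. Every component of $G_{st}(s)/s$ thus tends to $-2$ as $s\downarrow0$, and so $\|G_{st}(s)\|/s\to\infty$.
\end{example}

\section{Systems with boundary control}
\label{sec:4}

The setting is that of \cite[Section 4]{ZVS}. The system
\[
  \ddot\omega+\cD\dot\omega+\cA\omega=0, \qquad \cB_0\omega+\cB_1\dot\omega=u,
\]
starts at rest. Here $\cA$, $\cD$ are linear operators in $X$, the linear operators $\cB_0$, $\cB_1$ map into $U$, and the domains of $\cD$, $\cB_0$, $\cB_1$ contain $\dom(\cA)$. The restrictions of $\cA$ and $\cD$ to $\ker\cB_0$ are denoted by $\cA_0$ and $\cD_0$. The operators $\cC_A:\dom(\cA_0^*)\to U$ and $\cC_D:\dom(\cD_0^*)\to U$ satisfy the Green identities
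\begin{align*}
  \ip{\cA_0^*\phi}{f}-\ip{\phi}{\cA f} &= \ip{\cC_A\phi}{\cB_0f}, && f\in\dom(\cA),\\
  \ip{\cD_0^*\phi}{f}-\ip{\phi}{\cD f} &= \ip{\cC_D\phi}{\cB_0f}, && f\in\dom(\cD).
\end{align*}
The test vectors $\phi$ range over $\dom(\cA_0^*)$, and the weak formulation presupposes that $\dom(\cA_0^*)\subseteq\dom(\cD_0^*)$. A \emph{weak solution} for the step input $u_0$ is a continuous function $\omega$ with $\omega(0)=0$ such that, for all $\phi$ and $t\geq0$,
\begin{multline}
\label{eq:weak}
  \ip{\phi}{\omega(t)}+\ip{\cD_0^*\phi}{J\omega(t)}+\ip{\cA_0^*\phi}{J^2\omega(t)} \\
  =\ip{\cC_A\phi}{\tfrac12t^2u_0-\cB_1J\omega(t)}+\ip{\cC_D\phi}{tu_0-\cB_1\omega(t)} .
\end{multline}
This is problem (29) of \cite{ZVS}, in the twice integrated form described there after (28). If $\cC_D=0$, then terms containing $\cC_D$ are omitted, and $\omega(t)$ need not lie in $\dom(\cB_1)$.

The transfer function is defined through exponential solutions, see \cite[Section 10.2]{CZ} and \cite[(37)]{ZVS}. Thus $G(s)u_0$ is the unique $g\in\dom(\cB_1)$ such that, for all $\phi$,
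\begin{multline}
\label{eq:bc-tf}
  s^2\ip{\phi}{g}+s\ip{\cD_0^*\phi}{g}+\ip{\cA_0^*\phi}{g} \\
  =\ip{\cC_A\phi}{u_0-s\cB_1g}+\ip{\cC_D\phi}{su_0-s^2\cB_1g}.
\end{multline}
It is assumed to exist on some right half-plane.

From here on, the form \eqref{eq:omega} includes that $\omega_0,\omega_1,\omega_2\in\dom(\cB_1)$, so that the equations below have a meaning. The two properties of $\cB_1$ discussed in the introduction read as follows.
\begin{itemize}
\item[(H1)] For all $\phi$, as $t\to\infty$,
\[
  \beta_\phi(t):=\ip{\cC_D\phi}{\cB_1\omega_{st}(t)}+\ip{\cC_A\phi}{\cB_1J\omega_{st}(t)}=o(t^2).
\]
\item[(H2)] For $\re s>0$ and all $\phi$, $\Omega(s)\in\dom(\cB_1)$, and the Laplace transforms of $\ip{\cC_D\phi}{\cB_1\omega}$ and $\ip{\cC_A\phi}{\cB_1J\omega}$ are $\ip{\cC_D\phi}{\cB_1\Omega(s)}$ and $\ip{\cC_A\phi}{\cB_1\Omega(s)}/s$.
\end{itemize}
In \cite{ZVS}, (H1) is needed to obtain (35)--(36), and (H2) is used in (39). Both hold when $\cB_1$ is bounded on $X$. More generally, both hold when $\omega_{st}$ is continuous and bounded in a Banach space that is continuously embedded in $X$ and on which $\cB_1$ is bounded.

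\begin{theorem}
\label{thm:bc}
Assume that $\cA_0$ is closed and densely defined. Let $u_0\in U$, and let $\omega$ be of the form \eqref{eq:omega}. Then $\omega$ is a weak solution satisfying {\rm (H1)} if and only if
\begin{equation}
\label{eq:a}
  \omega_2\in\dom(\cA_0), \qquad \cA_0\omega_2=0,
\end{equation}
and, for all $\phi\in\dom(\cA_0^*)$,
\begin{align}
\label{eq:b}
  &\ip{\cD_0^*\phi}{\omega_2}+\ip{\cA_0^*\phi}{\omega_1}=-\ip{\cC_A\phi}{\cB_1\omega_2},\\
\nonumber
  &\ip{\phi}{\omega_2}+\ip{\cD_0^*\phi}{\omega_1}+\ip{\cA_0^*\phi}{\omega_0}\\
\label{eq:c}
  &\qquad\qquad=\ip{\cC_A\phi}{u_0-\cB_1\omega_1}-\ip{\cC_D\phi}{\cB_1\omega_2},
\end{align}
and, in the twice integrated sense,
\begin{equation}
\label{eq:d}
\begin{aligned}
  &\ip{\phi}{\ddot\omega_{st}}+\ip{\cD_0^*\phi}{\dot\omega_{st}}+\ip{\cA_0^*\phi}{\omega_{st}}\\
  &\qquad\qquad=-\ip{\cC_A\phi}{\cB_1\dot\omega_{st}}-\ip{\cC_D\phi}{\cB_1\ddot\omega_{st}},\\
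  &\omega_{st}(0)=-\omega_0,\\
  &\ip{\phi}{\omega_1+\dot\omega_{st}(0^+)}=\ip{\cC_D\phi}{u_0-\cB_1(\omega_1+\dot\omega_{st}(0^+))}.
\end{aligned}
\end{equation}
If $\omega$ is a weak solution satisfying {\rm (H2)}, then $\Omega(s)=G(s)u_0/s$ at every $s$ with $\re s>0$ at which $G$ is defined. If there is such a solution for every $u_0\in U$, then \eqref{eq:G} holds, with $G_{st}$ as in Lemma \ref{la:freq}.
\end{theorem}
{\bf Proof} For each $\phi\in\dom(\cA_0^*)$ take $Z=\mathbb{C}$ and
\begin{align*}
  M&=\ip{\phi}{\cdot}+\ip{\cC_D\phi}{\cB_1\,\cdot}, & a&=\ip{\cC_A\phi}{u_0},\\
  R&=\ip{\cD_0^*\phi}{\cdot}+\ip{\cC_A\phi}{\cB_1\,\cdot}, & b&=\ip{\cC_D\phi}{u_0},\\
  K&=\ip{\cA_0^*\phi}{\cdot}.
\end{align*}
Then \eqref{eq:weak} is \eqref{eq:int} with $f=\omega$ and $f_0=0$. Since $\|J^k\omega_{st}(t)\|=o(t^k)$, it holds that $\Lambda\omega_{st}=\beta_\phi+o(t^2)$. So (a) of Lemma \ref{la:time}, for all $\phi$, says that $\omega$ is a weak solution satisfying (H1). Statement (b) consists of $\ip{\cA_0^*\phi}{\omega_2}=0$ and \eqref{eq:b}--\eqref{eq:d}. The first of these holds for all $\phi$ if and only if \eqref{eq:a} holds, because $\cA_0^{**}=\cA_0$. This proves the equivalence.

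Under (H2), equation \eqref{eq:lap} holds, and it is \eqref{eq:bc-tf} with $g=s\Omega(s)$. Hence $s\Omega(s)=G(s)u_0$, and Lemma \ref{la:freq} gives the last assertion.
\hfill$\Box$
\medskip

The proof of the main theorem is now complete. The next lemma is a supplement. It shows that (H1) need not be checked when $\cD$ and $\cB_1$ are bounded relative to a closed $\cA$ and the transformed equation holds in the strong sense.

\begin{lemma}
\label{la:auto}
Let $\cA$ be closed, and let $\cD$ and $\cB_1$ be bounded on $\dom(\cA)$ with its graph norm. Let $\omega$ be a weak solution of the form \eqref{eq:omega} satisfying {\rm (H2)}. If $\Omega(s)\in\dom(\cA)$ and $(s^2+s\cD+\cA)\Omega(s)=0$ for all small $s>0$, then {\rm (H1)} holds.
\end{lemma}
{\bf Proof} As $s\downarrow0$, the vector $h(s)=s^3\Omega(s)$ equals $\omega_2+s\omega_1+O(s^2)$ in $X$. From $\cA h=-s\cD h-s^2h$ and $\|\cD h\|\leq c(\|h\|+\|\cA h\|)$ it follows that $\|\cA h\|=O(s)$. Since $\cA$ is closed, $\cA\omega_2=0$ and $h\to\omega_2$ in the graph norm. Next, $k=(h-\omega_2)/s$ tends to $\omega_1$ in $X$ and $\cA k=-\cD h-sh$ converges, so $k\to\omega_1$ in the graph norm as well. Therefore
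\[
  s^2\cB_1\Omega_{st}(s)=\cB_1(k(s)-\omega_1)-s\cB_1\omega_0\to0 .
\]
By (H2), the Laplace transform of $\beta_\phi$ thus satisfies $s^3\hat\beta_\phi(s)\to0$.

On the other hand, the left-hand side of \eqref{eq:key} is zero, so that
\[
  \beta_\phi(t)=-e_2\frac{t^4}{24}-e_1\frac{t^3}{6}-e_0\frac{t^2}{2}+\varepsilon(t)
\]
with $\varepsilon$ continuous and $\varepsilon(t)=o(t^2)$. This gives $s^3\hat\beta_\phi(s)=-e_2/s^2-e_1/s-e_0+o(1)$. Hence $e_2=e_1=e_0=0$ and $\beta_\phi=\varepsilon$.
\hfill$\Box$

\section{Examples}
\label{sec:5}

For the string and the plate in \cite[Section 5]{ZVS}, $\cB_1=0$, so (H1) and (H2) hold trivially. The remaining example from that paper is treated first. It is followed by a system for which (H1) fails.

\subsection{Beam with a damper at the tip}

For the Euler-Bernoulli beam of \cite[Section 5.2]{ZVS}, $X=L^2(0,L)$, $\cD=0$, $\cC_D=0$, and $\cA$ is a positive multiple of $d^4/dx^4$ on
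\[
  \dom(\cA)=\{f\in H^4(0,L)\mid f''(0)=f'''(0)=f''(L)=0\}.
\]
Moreover, $\cB_0f=-EIf'''(L)$, $\cA_0$ is self-adjoint, $\cC_A\phi=\phi(L)$, and $\cB_1f=d\,f(L)$ with $d>0$. The operator $\cB_1$ is unbounded on $X$ but bounded on $H^2(0,L)$, which is taken as its domain.

Suppose that the finite energy response to a real step $u_0$ has the form \eqref{eq:omega}. With $v$ the velocity of the tip, the energy changes at the rate $u_0v-dv^2\leq u_0^2/(4d)$. So $\omega$ is continuous and polynomially bounded in $H^2(0,L)$, which gives (H2). Hence $g=s\Omega(s)$ satisfies \eqref{eq:bc-tf}. Test functions with compact support in $(0,L)$ show that $g''''$ is a multiple of $s^2g$, so $g\in H^4(0,L)$. Integration by parts against general $\phi$ then shows that $g\in\dom(\cA)$ and $(s^2+\cA)g=0$. By Lemma \ref{la:auto}, (H1) holds. For this system, decay of $\omega_{st}$ in $L^2(0,L)$ is therefore enough.

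\subsection{Semi-infinite string}

Let $X=L^2(0,\infty)$ and $U=\mathbb{C}$, and define on $H^2(0,\infty)$
\[
  \cA f=f-f'', \qquad \cD f=2f, \qquad \cB_0f=-f'(0).
\]
Then $\cA_0$ is self-adjoint, $\cC_A\phi=\phi(0)$, and $\cC_D=0$. Consider
\[
  \omega(x,t)=\max\{e^{-x}-e^{-t},0\}.
\]
It is of the form \eqref{eq:omega} with $\omega_2=\omega_1=0$ and $\omega_0=e^{-x}$. For real $\phi\in\dom(\cA_0)$ put $y(t)=\ip{\phi}{\omega(t)}$. Then $y(0)=\dot y(0)=0$ and
\[
  \dot y(t)=e^{-t}\int_0^t\phi(x)\,dx, \qquad \ip{\cA_0\phi}{\omega(t)}=\phi(0)-e^{-t}\phi(t)-\dot y(t),
\]
so that $\ddot y+2\dot y+\ip{\cA_0\phi}{\omega}=\phi(0)$. Thus $\omega$ is a weak solution for $\cB_1=0$ and $u_0=1$.

Now define $\cB_1$ instead by the Stieltjes integral
\[
  \cB_1f=\int_{(0,\infty)}xe^x\,d(f'+f)(x)
\]
for those $f$ for which it converges absolutely, and extend it linearly to $X$ in any way. Since $\partial_x\omega+\omega$ equals $-e^{-t}$ for $x<t$ and zero for $x>t$,
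\[
  \cB_1\omega(t)=t, \qquad \cB_1J\omega(t)=\tfrac12t^2, \qquad \cB_1\Omega(s)=s^{-2}.
\]
For this $\cB_1$, the same $\omega$ therefore satisfies \eqref{eq:weak} with $u_0=2$, and (H2) holds. However, \eqref{eq:c} would require $\ip{\cA_0\phi}{\omega_0}=2\phi(0)$, whereas the Green identity gives $\ip{\cA_0\phi}{\omega_0}=\phi(0)$. So if $\cB_1$ is an arbitrary linear operator and $\omega_{st}$ is only known to decay in $X$, then the coefficients of a weak solution need not satisfy \eqref{eq:c}. Condition (H1) can thus not be omitted from Theorem \ref{thm:bc}.

\end{document}
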